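# Quickest Causal Change Point Detection in Large Graphs by Staged Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast adaptive intervention can detect a change in one edge of a linear causal model when the number of nodes $p$ grows with the mean time to false alarm $\gamma$. For a fixed graph, Xu and Zhang (2025) obtained the delay $\log\gamma/I^*$, where $I^*$ is the Kullback–Leibler divergence under the best intervention. For models with bounded second moments, we show that this delay remains attainable exactly when $\log p=o(\log\gamma)$. Beyond that range, we find the exact first-order delay for graphs with boundedly many ancestors per node, no near-cancellation of paths and no dominant hub. Evidence accumulates at a rate that is an explicit step function of the time since the change. The lower bound holds for every policy at all but a vanishing fraction of the candidate edges. One procedure attains it at every edge, by moving its interventions down the ancestors of the changed edge as they become identifiable.

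## 1 Introduction

A sequential detector watches vectors $X^1,X^2,\ldots\in\mathbb R^p$ whose law changes at an unknown time $\tau$. It should stop soon after $\tau$, while running for at least $\gamma$ steps on average if nothing changes.

Xu and Zhang (2025) study this problem for a linear causal model in which the weight of one edge $j\to k$ changes. We call $j$ the *origin* and $k$ the *head*. The detector may intervene on one node at each step, with values designed to make the origin the most informative target. Their methods Max-AI and Multi-AI learn this target from a window of past data. For a fixed graph, they obtain the first-order optimal delay

$$\log\gamma/I^*, \tag{1}$$

where $I^*$ is the largest Kullback–Leibler (KL) divergence that an intervention can produce.

Their analysis needs a window of length $o(\log\gamma)$, while the windows they recommend have order $p$ or $p^2$. It therefore leaves open the case where $\gamma$ is a power of $p$. In that case a detector with such a window is slow, because it cannot stop before the window is full. A fast detector has no time to try more than a vanishing fraction of the nodes.

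We show that (1) must then be replaced by the solution $D$ of

$$\int_0^D\mathcal K(s)\,ds=\log\gamma . \tag{2}$$

Here $\mathcal K$ is a step function that rises to $I^*$. Its heights are divergences, and its jump times are determined by counting common descendants in the graph. Our contributions are these.

- We prove that no adaptive policy improves on $D$ to first order, outside a vanishing fraction of the candidate edges (Theorem 1). The policy may choose its intervention values and intervene on a bounded number of nodes at once.
- We construct a method, Stair-AI, that attains $D$ for every edge and change size (Theorem 2). Its delay is $O(\log(\gamma p))$, and it makes no exploratory interventions.
- We show that (1) extends to $\log p=o(\log\gamma)$ and no further, on arbitrary acyclic graphs with bounded second moments (Theorem 3). Under the assumptions of Theorem 1, with all pairs as candidates, intervention shortens the delay by a factor of at most $1+\log\gamma/\log p$ (Corollary 1). An example shows that intervening only on possible origins can lose an arbitrarily large factor.

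Section 2 discusses earlier work, and Section 3 states the model. Section 4 defines $\mathcal K$, Section 5 gives the method, and Section 6 states the theorems. Section 7 works out examples and Section 8 concludes. Proofs are in the appendices.

## 2 Literature Review

**Online change point detection.** We use the delay criterion of Lorden (1971) and select a hard change time as in Lai (1998). Our false alarm bound is the usual Shiryaev–Roberts argument, in the form used for e-detectors by Shin, Ramdas and Rinaldo (2024). Feeding past estimates into a CUSUM statistic follows Xie, Moustakides and Xie (2023). Without control, Chan (2017) finds sharp delays for a growing number of independent streams, and Keshavarz and Michailidis (2020) treat local changes in large Gaussian graphical models.

**Change detection with control.** Sequential design goes back to Chernoff (1959). For change detection, see Gopalan, Lakshminarayanan and Saligrama (2021), Veeravalli, Fellouris and Moustakides (2024), Huang et al. (2026), and Doss and Zhu (2026). Their sharp asymptotic statements keep the set of alternatives fixed. Xu and Zhang (2025) is the closest work, and we take its model and its centralization of the data. To our knowledge, the optimal delay in that model was not known for growing $p$.

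**Testing among many alternatives.** A search time followed by a confirmation time appears in Burnashev (1976) and in Naghshvar and Javidi (2013). Formula (2) has that shape when $\mathcal K$ has one jump. In general, search and confirmation overlap, and there can be any number of phases.

**Recovery of planted structure.** Thresholds given by a log-count divided by a mutual information are familiar from support recovery (Scarlett and Cevher, 2017; Reeves, Xu and Zadik, 2019). Cascades of thresholds occur in the generalized random energy model (Derrida, 1985) and in the onion decomposition of planted subgraphs (Lee et al., 2025). Our jump times are analogous to these. We also borrow the truncated second moment method (Ingster, 1997) and the planting change of measure (Achlioptas and Coja-Oghlan, 2008). The additional difficulty here is that partial recovery changes the next experiment, so the converse must bound what any policy can learn and exploit at each time.

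## 3 Problem Formulation for Large Causal Graphs

### 3.1 Notations

Let $[p]=\{1,\dots,p\}$, let $\varphi$ be the standard normal density, and put

$$H=\log(\gamma p),\qquad \gamma>1 .$$

Limits are taken along sequences of problems with $H\to\infty$. Positive constants $c,C,C_1,C_2$ depend only on the bound $\kappa$ introduced below. The values of $c$ and $C$ may change between occurrences.

### 3.2 Linear Causal Model

Before the change, and without intervention, each observation satisfies

$$X_i=\sum_{l<i}A_{il}X_l+\mu_i+\sigma_i\varepsilon_i,\qquad i\in[p].$$

The parameters are known. The $\varepsilon_i$ are standard normal and independent across nodes and times. The matrix $B=(\mathrm{Id}-A)^{-1}$ contains the total effects.

Let $\mathrm{An}(i)$ consist of $i$ and its ancestors in the pre-change graph. A set $U$ is *ancestral* if $\mathrm{An}(i)\subseteq U$ for all $i\in U$. The empty set is ancestral.

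An *action* $a=(S,x_S)$ replaces the equation of each $i\in S$ by $X_i=x_i$. We require $|S|\le m$ and $x_i\in\mathcal X_i$, where $\mathcal X_i$ is compact and possibly empty. The null action $S=\emptyset$ is always allowed. Xu and Zhang's setting is $m=1$ and $\mathcal X_i=\{c_i\}$.

### 3.3 Change Point Setting

We are given a set $\mathcal E\subseteq\{(k,j):j<k\}$ of $M$ candidate pairs, for example all pairs or all existing edges. From time $\tau$ on, $A_{kj}$ becomes $A_{kj}+\Delta$ for one $e=(k,j)\in\mathcal E$. The values of $\tau$, $e$ and $\Delta$ are unknown.

**Assumption 1 (Bounded model).** For a constant $\kappa\ge2$, the numbers $m$, $|\mathrm{An}(i)|$, $|A_{il}|$ and $|\mu_i|$ are at most $\kappa$, and $\mathcal X_i\subseteq[-\kappa,\kappa]$. The numbers $\sigma_i$, $|\Delta|$ and $|B_{il}|$ for $l\in\mathrm{An}(i)$ lie in $[1/\kappa,\kappa]$.

The conditions on the graph hold, for example, when the depth and in-degree are bounded and the weights lie in $[1,2]$. Out-degrees are unrestricted. The lower bound needs one more condition.

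**Assumption 2 (No dominant hub).** With $M_i=\#\{(k,j)\in\mathcal E:i\in\mathrm{An}(j)\}$, we have $\max_iM_i=o(M)$.

When $\mathcal E$ contains all pairs, it suffices that the largest number of descendants of a node is $o(p)$.

## 4 Intervention Policy Design

Fix a change $e=(k,j)$ of size $\Delta$, and put $\delta=\Delta/\sigma_k$. We usually omit $e$ and $\Delta$ from the notation.

### 4.1 Intervention Mechanism

For $i\notin S$, define the centralized observation

$$Y_i=\Big(X_i-\sum_{l<i}A_{il}X_l-\mu_i\Big)\Big/\sigma_i .$$

It equals $\varepsilon_i$, except that $Y_k=\delta X_j+\varepsilon_k$ after the change. The change does not affect $X_1,\dots,X_{k-1}$, and an action with $k\in S$ hides it entirely. Any other action has divergence

$$I(a)=\tfrac12\delta^2\,\mathbb E_aX_j^2 .$$

Write $I_0$ for the divergence of the null action and $I^*$ for the maximum over actions.

### 4.2 Partial Knowledge of the Origin

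A detector may identify some ancestors of the origin long before it identifies the origin. Let $\mathcal U$ be the family of ancestral subsets of $\mathrm{An}(j)$. For $U\in\mathcal U$, define

$$\rho(U)=\delta^2\!\!\sum_{i\in\mathrm{An}(j)\setminus U}\!\!B_{ji}^2\sigma_i^2,\qquad R(U)=\tfrac12\log(1+\rho(U)),\qquad K(U)=\max_{a:\,S\subseteq U}I(a)-R(U).$$

Thus $R(U)$ is the information lost by explaining $Y_k$ through $X_U$ alone. The rate $K(U)$ is what remains under the best intervention inside $U$. In particular, $K(\mathrm{An}(j))=I^*$.

The number of candidates compatible with head $k$ and an ancestral set $U$ is

$$N(U)=N(k,U)=\#\{j':(k,j')\in\mathcal E,\ U\subseteq\mathrm{An}(j')\}.$$

We add a symbol $\bot$, meaning that even the head is unknown, with

$$N(\bot)=M,\qquad R(\bot)=I_0,\qquad K(\bot)=0 .$$

For $V\in\mathcal U$, write $U\prec V$ if $U=\bot$ or $U\subsetneq V$. An action *respects* $U\in\mathcal U$ if $S\cap\mathrm{An}(j)\subseteq U$.

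**Proposition 1.** *Under Assumption 1, consider a post-change observation under an action $a$ with $k\notin S$.*

1. *If $V\subseteq[k-1]$ is ancestral, then $Y_k$ and $X_V$ are conditionally independent given $X_{V\cap\mathrm{An}(j)}$.*
2. *If $a$ respects $U$, then $Y_k$ given $X_U$ is normal with mean $\beta_0+\beta^\top X_U$ and variance $1+\rho(U)$. The coefficients are bounded by $C$ and do not depend on $a$. The expected KL divergence of this law from the standard normal law is $I(a)-R(U)\le K(U)$.*
3. *We have $c\le K(U)\le I^*\le C$ for $U\in\mathcal U$, and $R(U)-R(V)\ge c$ whenever $U\prec V$.*

*Proof.* See Appendix A.

### 4.3 Optimal Intervention Schedule

To pass from $U$ to $V$, a detector must reduce $N(U)$ candidates to $N(V)$. An observation supplies $R(U)-R(V)$ units of information for this purpose. By Proposition 1, intervening inside $U$ does not change that amount. This motivates the following definition.

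**Definition 1 (Staircase).** The *lifetime* of $U\in\mathcal U\cup\{\bot\}$ is

$$\ell(U)=\min_{V\succ U}\frac{\log N(U)-\log N(V)}{R(U)-R(V)},\qquad \ell(\mathrm{An}(j))=\infty .$$

For $s\ge0$, put

$$\mathcal K(s)=\min\{K(U):U\in\mathcal U\cup\{\bot\},\ \ell(U)>s\}.$$

Let $D=D_{e,\Delta}$ be the solution of (2).

The function $\mathcal K$ is nondecreasing. It vanishes before $\ell(\bot)$, is at least $c$ from then on, and equals $I^*$ after time $C\log p$. Hence

$$\ell(\bot)+\frac{\log\gamma}{I^*}\le D\le C\log p+\frac{\log\gamma}{I^*}. \tag{3}$$

If $\mathcal E$ contains all pairs, then $M/N(\emptyset)\ge p/2$. In that case $\ell(\bot)\ge\log(p/2)/I_0$, and $D$ has order $H$.

## 5 Change Point Detection with Staged Intervention

A *suspect* is a pair $h=(k,V)$ with $V$ ancestral and $N(h)\ge1$. Let $\mathcal H$ be the set of suspects. Each candidate pair is compatible with at most $2^\kappa$ suspects, so

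$$\sum_{h\in\mathcal H}N(h)\le2^\kappa M,\qquad \sum_{V\supseteq U}N(k,V)\le2^\kappa N(k,U). \tag{4}$$

Consider $L$ observations under one action. Let $y$ be the vector of values of $Y_k$, and let $\mathrm{RSS}_V$ be the residual sum of squares after regressing $y$ on a constant and $X_V$. The score of a suspect is the generalized log-likelihood ratio

$$\widehat G(k,V)=\tfrac12\big(\|y\|^2-L-L\log(\mathrm{RSS}_V/L)\big).$$

Set the score to zero if $k\in S$, and set $\widehat G(\bot)=0$.

The method uses long batches to propose a few suspects, and short batches to check them.

**Algorithm 1 (Stair-AI).** Given $\theta\in(0,1)$, put

$$L=\lceil\theta H\rceil,\qquad w=\lceil\theta^{-2}\rceil,\qquad q=1-\theta/8,\qquad \zeta=\kappa^{-6}/2 .$$

Start with an empty pool of suspects and $\Psi_0=0$. In epoch $v=1,2,\ldots$, do the following.

1. **Check.** Take $\lceil\sqrt L\rceil$ observations without intervention. Among the heads in the pool, let $k$ have the largest sample mean of $Y_k^2$.
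   - If the pool is empty or this mean is below $1+\zeta$, set $h_v=\bot$.
   - Otherwise, take the union of the sets $V$ with $(k,V)$ in the pool. Let $U$ consist of its nodes $i$ for which the sample mean of $Y_kY_i$ has absolute value at least $\zeta$. Set $h_v=(k,U)$ if this is a suspect, and $h_v=(k,\emptyset)$ if not.
2. **Intervene.** If $h_v=\bot$, choose the null action. If $h_v=(k,U)$, regress $Y_k$ on $(1,X_U)$ in the check sample, and choose an action with $S\subseteq U$ that maximizes $\mathbb E_a(\hat\beta_0+\hat\beta^\top X_U)^2$. Take $L$ observations under the chosen action and compute all scores $\widehat G_v(h)$.
3. **Test.** Put $\Psi_v=\max(\Psi_{v-1},0)+q\widehat G_v(h_v)-\log L$. Stop if $\Psi_v\ge\log\gamma$.
4. **Propose.** For each $s=1,\dots,\min(v,w)$, select one maximizer of
$$\log N(h)+\sum_{u=v-s+1}^v\widehat G_u(h).$$
Maximize over $\mathcal H$ if $h_v=\bot$, and over suspects $(k,V)$ with $V\supseteq U$ if $h_v=(k,U)$. The new pool consists of these maximizers, together with $h_v$ unless $h_v=\bot$.

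By (4), computing the scores takes $O(M)$ operations per observation.

## 6 Theoretical Analysis

We first bound the delay of every method from below, and then show that Stair-AI meets the bound.

### 6.1 General Lower Bound

Let $\mathcal F_t$ contain the observations through time $t$ and the auxiliary randomness drawn so far.

**Definition 2 (Detection method and delay).** A detection method consists of $\mathcal F_{t-1}$-measurable actions $a_t$ and a stopping time $T$. It belongs to $\mathcal C_\gamma$ if $\mathbb E_\infty T\ge\gamma$, where $\infty$ indicates no change. Its worst-case delay is

$$\mathcal J_{e,\Delta}=\sup_{\tau\ge1}\operatorname{ess\,sup}\ \mathbb E_\tau^{e,\Delta}\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\gamma/\log p\to\infty$. For any methods in $\mathcal C_\gamma$ and any $\epsilon>0$, all but $o(M)$ pairs $e\in\mathcal E$ satisfy*

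$$\mathcal J_{e,\Delta}\ge D_{e,\Delta}-\epsilon H\qquad\text{for every }\Delta\text{ with }|\Delta|\in[1/\kappa,\kappa].$$

*Proof.* See Appendix B.

Exceptional pairs must be allowed, because a method tuned to one pair attains (1) there. A condition on $\gamma$ is also needed, because the rule $T=\lceil\gamma\rceil$ belongs to $\mathcal C_\gamma$.

### 6.2 First-order Optimality of Stair-AI

Assumption 1 is in force in this subsection. The first lemma controls the scores of false suspects.

**Lemma 1.** *Fix $q\in(0,1)$. There is a constant $C_q\ge1$ such that the following hold for all large $L$ and every action.*

1. *If the equation of node $k$ has not changed, then $\mathbb E e^{q\widehat G(k,V)}\le C_q$.*
2. *If $(k,j)$ has changed and $U=V\cap\mathrm{An}(j)$, then $\mathbb E e^{q(\widehat G(k,V)-\widehat G(k,U))}\le C_q$.*

**Lemma 2.** *For fixed $\theta$ and large $H$, Stair-AI belongs to $\mathcal C_\gamma$.*

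The next lemma shows that the method keeps pace with the staircase, whatever happened before the change.

**Lemma 3.** *Fix $\theta$, and number the epochs from any one that starts at or after $\tau$. Let the algorithm run without stopping. Conditionally on the earlier history, the following hold with probability $1-o(1)$, uniformly in that history and in the change.*

1. *For each $v\le w$, either $h_v=(k,U_v)$ with $U_v\in\mathcal U$, or $h_v=\bot$, in which case we put $U_v=\bot$.*
2. *For each $v\le w$, $\widehat G_v(h_v)\ge LK(U_v)-o(L)$.*
3. *For all but $\kappa+2$ values of $v\le w$, $\ell(U_v)>(v-C_1)L$.*

**Theorem 2.** *Under Assumption 1, for every sufficiently small $\theta$ and all $H\ge H_0(\theta,\kappa)$, Stair-AI belongs to $\mathcal C_\gamma$ and satisfies*

$$\mathcal J_{e,\Delta}\le D_{e,\Delta}+C\theta H\qquad\text{for every }e\text{ and }\Delta .$$

*Letting $\theta\to0$ slowly gives $\mathcal J_{e,\Delta}\le D_{e,\Delta}+o(H)$ uniformly.*

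*Proof.* Lemmas 1–3 and Theorem 2 are proved in Appendix C.

### 6.3 Discussions of Theorem 1 and Theorem 2

When all pairs are candidates, the two theorems identify the optimal delay as $(1+o(1))D$. The lifetimes depend neither on $m$ nor on the intervention values. Stronger interventions therefore raise the steps of $\mathcal K$ without bringing them forward, which limits their benefit.

**Corollary 1.** *Let $\mathcal E$ contain all pairs, and assume the conditions of Theorem 1. There is a method in $\mathcal C_\gamma$ that never intervenes and has the following property. Compared with any method in $\mathcal C_\gamma$, at all but $o(M)$ pairs, its delay is larger by a factor of at most*

$$(1+o(1))\Big(1+\frac{\log\gamma}{\log p}\Big).$$

For a fixed graph, the gain from intervention can be made arbitrarily large by increasing the intervention values. The factor in Corollary 1 is the same for every fixed bound on those values. If $\gamma=p^{o(1)}$, intervention brings no first-order gain.

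The range in which (1) is attainable can be found without structural assumptions.

**Theorem 3.** *Consider arbitrary acyclic graphs and arbitrary $m$, with $\mathcal E$ containing all pairs. Assume only that $\sigma_i,|\Delta|\in[1/\kappa,\kappa]$, that $\mathbb E_aX_i^2\le\kappa$ before the change for all $a$ and $i$, and that $\gamma/\log p\to\infty$.*

1. *For any methods in $\mathcal C_\gamma$ and any $\epsilon>0$, all but $o(M)$ pairs satisfy $\mathcal J_{e,\Delta}\ge(1-\epsilon)\log(\gamma p)/I^*$ for every $\Delta$.*
2. *If $\log p=o(\log\gamma)$, some method in $\mathcal C_\gamma$ has $\mathcal J_{e,\Delta}\le(1+o(1))\log\gamma/I^*$ for every $e$ and $\Delta$.*

*Proof.* Corollary 1 and Theorem 3 are proved in Appendix D.

## 7 Case Studies

The following cases are evaluated analytically, under Assumption 1.

### 7.1 Graphs without Hubs

Let $\mathcal E$ contain all pairs, let every node have at most $p^{o(1)}$ descendants, and let $\gamma=p^b$ with $b>0$ fixed. Put $J=K(\emptyset)$ and $R=R(\emptyset)$, so that $I_0=J+R$. Without intervention, $J$ is the single-coordinate divergence used by Xu and Zhang's max-type statistic, and $I_0$ is the joint divergence used by their multivariate statistic.

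All but $o(M)$ pairs have $k\ge p/\log p$. For these pairs, $N(\emptyset)=p^{1-o(1)}$ and $N(U)=p^{o(1)}$ for nonempty $U$. Up to $o(\log p)$,

$$\ell(\bot)=\min\Big(\frac1J,\frac2{I_0}\Big)\log p,\qquad \ell(\emptyset)=\frac{\log p}R,$$

and all other finite lifetimes vanish. Solving (2) gives

$$\frac D{\log p}=o(1)+\begin{cases}\dfrac2{I_0}+\dfrac b{I^*},&J\le R,\\[2mm] \dfrac{1+b}J,&J>R,\ b\le J/R-1,\\[2mm] \dfrac1R+\dfrac{1+b-J/R}{I^*},&J>R,\ b>J/R-1 .\end{cases}$$

In the middle regime, the alarm comes before the origin can be found, and intervention has no first-order value.

As an instance, take an empty graph with standard normal nodes, $\Delta=0.1$ and intervention value $\sqrt{200}$. Then $I_0=0.005$ and $I^*=1$, so (1) predicts a 200-fold gain from intervention. As $\gamma=p\to\infty$, the optimal delay is asymptotic to $401\log p$ with intervention and to $600\log p$ without it.

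### 7.2 A Hierarchy of Hubs

Fix $0<s_1<\dots<s_r$ and $x>1$. Put

$$R_l=\tfrac12\log(1+r-l),\qquad \alpha_l=s_l(R_{l-1}-R_l).$$

Build a forest with $r$ levels and $\lceil n^{\alpha_1}\rceil$ roots, in which each node at level $l-1$ has $\lceil n^{\alpha_l}\rceil$ children. Take unit weights, $\mu_i=0$ and $\sigma_i=1$. Add an isolated last node $p$. The change creates an edge of weight one from an unknown leaf to $p$.

Let $m=1$, and give the nodes at level $l$ the intervention value $x\sqrt l$. The origin is then the unique most informative target, as in Xu and Zhang's design. Both assumptions hold as $n\to\infty$.

Let $U_l$ be the set of ancestors of the origin in the first $l$ levels. Then $R(U_l)=R_l$, $\ell(\bot)=0$, and

$$\ell(U_{l-1})=(s_l+o(1))\log n,\qquad K(U_l)=\tfrac12(lx^2+r-l)-R_l .$$

Indeed, after division by $\log n$, the ratios defining $\ell(U_{l-1})$ tend to weighted averages of $s_l,\dots,s_{l'}$ for $l'\ge l$. The staircase thus has $r$ jumps, at freely prescribed multiples of $\log n$.

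Now take $r=2$ and $\gamma=n^{s_2}$. Since $K(U_1)\ge x^2/2$, Stair-AI has delay at most $(s_1+2s_2/x^2+o(1))\log n$.

Compare this with methods that intervene only on leaves, the possible origins. Apply Theorem 1 with $\mathcal X_i=\emptyset$ at the other nodes. Their staircase is at most $I_0=1$ until time $(s_2+o(1))\log n$, so their delay is at least $(s_2-o(1))\log n$ at almost all leaves. The ratio of the two delays becomes arbitrarily large when $s_1/s_2$ is small and $x$ is large.

### 7.3 A Dominant Hub

Assumption 2 cannot be dropped. Let node 1 be the only parent of every other node, with unit weights and standard normal noise. Let $\mathcal E$ contain all pairs, and let $\gamma=p$.

Holding $X_1=x$ gives $Y_k$ the mean $\Delta x$, whichever pair has changed. One CUSUM statistic per head, as in the proof of Corollary 1, then has delay at most $(4+o(1))\log p/(\Delta x)^2$. For large $x$, this is far below $\ell(\bot)\ge\log(p/2)/I_0$.

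## 8 Conclusion

The fixed-graph delay $\log\gamma/I^*$ extends to $p=\gamma^{o(1)}$ nodes and no further. For larger graphs satisfying Assumptions 1 and 2, the optimal delay is given by (2). The model without intervention determines when each ancestor of the origin can be identified. The intervention values determine how quickly evidence accumulates afterwards.

The results are first-order, and the error terms depend on $\kappa$. We have not determined the exact delay for unbounded ancestral sets, nearly cancelling paths, intervention values that grow with $p$, or several simultaneous changes.

## Appendix A. Proof of Proposition 1

For an ancestral set $V\subseteq[k-1]$ and a fixed action, $X_V$ and $(\varepsilon_i)_{i\in V\setminus S}$ determine each other. The variable $Y_k$ is a function of $\varepsilon_k$ and $(\varepsilon_i)_{i\in\mathrm{An}(j)\setminus S}$. Independence of the noise variables gives part 1.

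For part 2, substitute the equations of the nodes in $\mathrm{An}(j)\setminus U$, none of which is intervened on. A directed path that starts outside an ancestral set cannot enter it. Therefore

$$Y_k=\beta_0+\beta^\top X_U+\delta\sum_{i\in\mathrm{An}(j)\setminus U}B_{ji}\sigma_i\varepsilon_i+\varepsilon_k,$$

with bounded coefficients that do not depend on $a$. The expected divergence is

$$\tfrac12\big(\mathbb E_aY_k^2-1-\log(1+\rho(U))\big)=I(a)-R(U).$$

Removing the targets outside $\mathrm{An}(j)$ leaves $I(a)$ unchanged, so this is at most $K(U)$.

For part 3, every summand of $\rho(U)$ lies in $[c,C]$. Hence $R(U)-R(V)\ge c$ when $U\subsetneq V$. Moreover, for $V\in\mathcal U$,

$$K(V)\ge I_0-R(V)\ge\tfrac12\big(\rho(\emptyset)-\log(1+\rho(\emptyset))\big)\ge c,$$

which also covers $U=\bot$. Finally, $X_j$ depends on at most $\kappa$ equations with bounded coefficients, so $I^*\le C$. ∎

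## Appendix B. Proof of Theorem 1

Assign a size $\Delta_e$ to every pair, choosing one that violates the claimed bound whenever such a size exists. Fix $\theta\in(0,1)$ and put

$$L=\lceil\theta H\rceil,\qquad \lambda=H^{3/4},\qquad \bar n=\lceil CH\rceil\ge\max_eD_e .$$

Then $\log H=o(\lambda)$, $\lambda=o(L)$ and $\bar n=o(\gamma)$. All inequalities below are for large $H$. Extend the policy by null actions after its alarm.

### B.1 Change of Measure

Some $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$ satisfies $\mathbb P_\infty(T<\tau+\bar n\mid T\ge\tau)\le2\bar n/\gamma$. Otherwise $\mathbb P_\infty(T>i\bar n)\le(1-2\bar n/\gamma)^i$ for all $i$, which gives $\mathbb E_\infty T\le\gamma/2$.

Condition on $T\ge\tau$ and renumber time so that $\tau=1$. Write $\mathbb P$ for the resulting law without a change and $\mathbb P_e$ for the law with change $e$. Then

$$\mathbb P(T\le\bar n)\le2\bar n/\gamma,\qquad \mathcal J_{e,\Delta_e}\ge\mathbb E_eT. \tag{5}$$

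Call a family of events $(F_e)$ *rare* if $\sum_e\mathbb P_e(F_e)=o(M)$.

The likelihood ratio of $\mathbb P_e$ to $\mathbb P$ on $\mathcal F_t$ is

$$Z_t^e=\prod_{s\le t:\ k\notin S_s}\frac{\varphi(Y_k^s-\delta_eX_j^s)}{\varphi(Y_k^s)} .$$

For a suspect $(k,U)$, let $\Lambda_t^{k,U}$ be the sum of $Z_t^{(k,j)}$ over its $N(k,U)$ compatible pairs. Write $\Lambda_t^k=\Lambda_t^{k,\emptyset}$. Summing over the same pairs gives

$$\sum_j\mathbb P_{(k,j)}(F)=\mathbb E[\Lambda_t^{k,U}1_F],\qquad F\in\mathcal F_t. \tag{6}$$

**Lemma 4.** *Let $\nu$ be a bounded stopping time, $F\in\mathcal F_\nu$, $\mathcal E'\subseteq\mathcal E$ and $z>0$. Then*

$$\sum_{e=(k,j)\in\mathcal E'}\mathbb P_e(F,\ \Lambda_\nu^k\le z)\le\sqrt{\mathbb P(F)\,|\mathcal E'|\,(|\mathcal E'|+z)} .$$

*Proof.* Put $\xi_k=\sum_{j:(k,j)\in\mathcal E'}Z_\nu^{(k,j)}\le\Lambda_\nu^k$. The left side is at most $\mathbb E[1_F\sum_k\xi_k1\{\xi_k\le z\}]$.

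If $e$ and $e'$ have different heads, then $Z^eZ^{e'}$ is the likelihood ratio of the triangular model with both changes. Thus $\mathbb EZ_\nu^eZ_\nu^{e'}=1$. It follows that $\sum_k\xi_k1\{\xi_k\le z\}$ has second moment at most $|\mathcal E'|^2+z|\mathcal E'|$. Apply the Cauchy–Schwarz inequality. ∎

The rest of the proof shows that $\log(\Lambda_t^k/M)$ cannot much exceed $\int_0^t\mathcal K$, and then applies Lemma 4 to the alarm.

### B.2 Comparison with Partial Models

Fix $e=(k,j)$. For $W\in\mathcal U$, let $g_a(\cdot\mid X_W)$ be the post-change conditional density of $Y_k$ under action $a$, and put

$$G_t^W=\prod_{s\le t:\ k\notin S_s}\frac{g_{a_s}(Y_k^s\mid X_W^s)}{\varphi(Y_k^s)} .$$

Suppose $\mathrm{An}(j')\cap\mathrm{An}(j)=W$. By Proposition 1(1), $g_a(\cdot\mid X_W)$ is also the density of $Y_k$ given $X_{\mathrm{An}(j')}$. Hence $Z_t^{(k,j')}/G_t^W$ is a $\mathbb P_e$-martingale with mean one, under every policy.

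We also need a version of $G^W$ that does not depend on $j$. In its definition, replace $g_a$ by the normal density with mean $b_0+b^\top X_W$ and variance $v$. Average the resulting product over a grid of mesh $1/H$ for $(b_0,b,v)\in[-C,C]^{1+|W|}\times[1,C]$. Call the average $Q_t^{k,W}$. It is a $\mathbb P$-martingale with mean one, and the grid has at most $H^C$ points.

Let $\Omega_e$ be the event that the following hold for all $W\in\mathcal U$ and $t\le\bar n$.

- **(a)** The process $\log G_t^W$ is within $\lambda$ of its $\mathbb P_e$-compensator, the sum of the conditional means of its increments. The same holds for the logarithm of the term of $Q_t^{k,W}$ at the grid point nearest to the parameters in Proposition 1(2).
- **(b)** The sum of $Z_t^{(k,j')}$ over candidates with $\mathrm{An}(j')\cap\mathrm{An}(j)=W$ is at most $e^\lambda N(W)G_t^W$.

The increments in (a) are quadratic in Gaussian variables and have conditional second moments at most $C$. The maximal inequalities for square-integrable and for nonnegative martingales give

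$$\mathbb P_e(\Omega_e^c)\le C\bar n/\lambda^2+Ce^{-\lambda}=o(1).$$

Suppose that $\Omega_e$ holds and that all actions through time $t\le\bar n$ respect $U$. For $W\supseteq U$, the compensator of $\log G^W$ increases by $I(a_s)-R(W)$ when $k\notin S_s$, and by zero otherwise. For $W=U$, rounding the parameters to the grid changes the compensator by $O(\bar n/H)=O(1)$. Thus

$$\log\frac{G_t^W}{G_t^U}\le t(R(U)-R(W))+2\lambda,\qquad Q_t^{k,U}\ge e^{-3\lambda}G_t^U. \tag{7}$$

Suppose also that $t\le\ell(U)-L$. Definition 1 and Proposition 1(3) then give

$$N(W)G_t^W\le e^{2\lambda-cL}N(U)G_t^U\qquad\text{for }W\succ U .$$

Sum (b) over $W\supseteq U$, and then over $W\supseteq V$. Since $\lambda=o(L)$, we obtain

$$\Lambda_t^{k,U}\le e^{2\lambda}N(U)G_t^U,\qquad \Lambda_t^{k,V}\le e^{-\lambda}N(U)Q_t^{k,U}\quad\text{for }V\succ U. \tag{8}$$

### B.3 No Policy Leaves a Set before Its Lifetime Ends

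We claim that, outside a rare family of events,

$$\text{for every }U\in\mathcal U,\text{ all actions through time }\min(\bar n,\ell(U)-L)\text{ respect }U. \tag{9}$$

Suppose that $\Omega_e$ holds and that the first violation for $U$ occurs at time $t$, at a node $i\in\mathrm{An}(j)\setminus U$. Apply (8) at time $t-1$ with $V=U\cup\mathrm{An}(i)$. It shows that the event

$$F=\big\{i\in S_t,\ \ \Lambda_{t-1}^{k,V}\le e^{-\lambda}N(k,U)Q_{t-1}^{k,U}\big\}$$

occurs. This event lies in $\mathcal F_{t-1}$ and depends only on $(k,U,i,t)$. By (6), its total probability over the pairs compatible with $(k,V)$ is at most

$$e^{-\lambda}N(k,U)\,\mathbb E\big[Q_{t-1}^{k,U}1\{i\in S_t\}\big].$$

The sum over $i$ is at most $me^{-\lambda}N(k,U)$. By (4), the further sum over $t$ and $(k,U)$ is at most $m\bar n2^\kappa Me^{-\lambda}=o(M)$. This proves (9).

### B.4 The Rate of Evidence

For a suspect $(k,U)$ and times $0\le s<t\le\bar n$, consider the events

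$$\big\{\Lambda_s^{k,U}<e^{-\lambda}N(k,U)Q_s^{k,U}\big\},\qquad \big\{\Lambda_t^{k,U}<e^{-\lambda}\Lambda_s^{k,U}\Lambda_t^k/\Lambda_s^k\big\}.$$

In each, the right side of the inequality has $\mathbb P$-mean $e^{-\lambda}N(k,U)$. By (6), this number bounds the total probability of the event over the compatible pairs. By (4), the union over all $s$, $t$ and $U\in\mathcal U$ is rare.

Exclude these events, and assume $\Omega_e$ and (9). For $s<t\le\min(\bar n,\ell(U)-L)$, relations (7) and (8) give

$$\log\frac{\Lambda_t^k}{\Lambda_s^k}\le\lambda+\log\frac{\Lambda_t^{k,U}}{\Lambda_s^{k,U}}\le7\lambda+\log\frac{G_t^U}{G_s^U}\le(t-s)K(U)+9\lambda. \tag{10}$$

The last step uses (a) and Proposition 1(2).

### B.5 The Period before the Head Is Found

Let $\nu_i$ be the time of the $L$-th intervention on node $i$, and put $\nu=\min_{i\in\mathrm{An}(j)}\nu_i$. Through time $\nu$, at most $\kappa L$ actions meet $\mathrm{An}(j)$. Each adds at most $C$ to the compensator of $\log G^W$. Every other action adds at most $I_0-R(W)$. On $\Omega_e$, for $t\le\min(\nu,\bar n)$, it follows that

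$$\log\Lambda_t^k\le\max_{W\in\mathcal U}\big\{\log N(W)+t(I_0-R(W))\big\}+CL .$$

Put $n_0=\ell(\bot)-C_1L$. If $C_1$ is large enough, Definition 1 and Proposition 1(3) give

$$\Lambda_t^k\le Me^{-L}\qquad\text{for }t\le\min(\nu,n_0). \tag{11}$$

So on $\Omega_e\cap\{\nu\le n_0\}$, some $i\in\mathrm{An}(j)$ has $\nu_i\le\bar n$ and $\Lambda_{\nu_i}^k\le Me^{-L}$. Apply Lemma 4 at time $\min(\nu_i,\bar n)$ to the $M_i$ pairs with $i\in\mathrm{An}(j)$. This gives

$$\sum_e\mathbb P_e(\Omega_e,\ \nu\le n_0)\le\sum_i\sqrt{\mathbb P(\nu_i\le\bar n)\,M_i(M_i+Me^{-L})} .$$

At most $m\bar n/L=O(1)$ nodes have $\nu_i\le\bar n$, and $\sum_iM_i\le\kappa M$. By Cauchy–Schwarz and Assumption 2, the right side is at most

$$\sqrt{(m\bar n/L)\,\kappa M\,\big(\max_iM_i+Me^{-L}\big)}=o(M).$$

Since $\Lambda_0^k\le M$, we conclude from (11) that, outside a rare family,

$$\Lambda_t^k\le M\qquad\text{for }0\le t\le\max(n_0,0). \tag{12}$$

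### B.6 Completion of the Proof

Put $C_2=C_1+2$. Let $s_0$ be the largest multiple of $L$ not exceeding $\max(n_0,0)$. Let $n_e$ be the largest multiple of $L$ not exceeding $D_e-(C_2+1)L$. Pairs with $n_e\le0$ have $D_e\le C\theta H$ and need no argument.

If $0<n_e\le s_0$, then (12) gives $\Lambda_{n_e}^k\le M$.

Suppose $n_e>s_0$. For each $s=s_0,s_0+L,\dots,n_e-L$, choose $U$ attaining $\mathcal K(s+C_2L)$. Since $s+C_2L\ge\ell(\bot)$, we have $U\ne\bot$. Also $\ell(U)-L\ge s+L$, so (10) applies from $s$ to $s+L$. Sum these inequalities, and use (12) and the monotonicity of $\mathcal K$:

$$\log\frac{\Lambda_{n_e}^k}M\le\int_0^{n_e+C_2L}\mathcal K(s)\,ds+o(H)\le\log\gamma-cL+o(H).$$

In both cases, outside a rare family,

$$\Lambda_{n_e}^k\le z:=M\max(1,\gamma e^{-\lambda}).$$

Apply Lemma 4 with $F=\{T\le n\}$ at each multiple $n\le\bar n$ of $L$. By (5),

$$\sum_e\mathbb P_e(T\le n_e,\ \Lambda_{n_e}^k\le z)\le\frac{\bar n}L\,M\sqrt{\frac{4\bar n}\gamma+2\bar ne^{-\lambda}}=o(M). \tag{13}$$

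The events $\{T\le n_e\}$ are therefore rare. All but $o(M)$ pairs have $\mathbb P_e(T\le n_e)\le\theta$, and for these

$$\mathbb E_eT\ge(1-\theta)n_e\ge D_e-C\theta H .$$

Choose $\theta$ with $C\theta\le\epsilon$ and use (5). ∎

## Appendix C. Proofs of Lemmas 1–3 and Theorem 2

### C.1 Proof of Lemma 1

Both claims are trivial if $k\in S$. Otherwise condition on the regressors $(1,X_V)$, whose rank is some $r\le\kappa+1$. Put $x=L/2$ and $x'=(1-q)x$.

In part 1, $y$ is a standard normal vector. Hence $2\widehat G$ is the sum of a $\chi_r^2$ variable and $\xi-L-L\log(\xi/L)$, with an independent $\xi\sim\chi^2_{L-r}$. Integration gives

$$\mathbb Ee^{q\widehat G}=(1-q)^{-x'}(x/e)^{qx}\,\frac{\Gamma(x'-r/2)}{\Gamma(x-r/2)} .$$

By Stirling's formula, this tends to $(1-q)^{-(r+1)/2}$.

In part 2, Proposition 1(1) and joint normality show that $y$ follows a homoscedastic normal linear model on $(1,X_U)$. Let $d$ be the difference between the ranks of the two regressions. If $d=0$, the scores agree. Otherwise $\mathrm{RSS}_V/\mathrm{RSS}_U$ has the $\mathrm{Beta}(x-r/2,d/2)$ distribution, and the required moment is

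$$\frac{\Gamma(x'-r/2)\,\Gamma(x-r/2+d/2)}{\Gamma(x-r/2)\,\Gamma(x'-r/2+d/2)}\longrightarrow(1-q)^{-d/2}.$$

Only finitely many values of $(r,d)$ occur. ∎

### C.2 Proof of Lemma 2

We prove a version for several statistics, which is also used in Appendix D. Let $\Psi^h$ be CUSUM statistics whose increments $\xi_v^h$ satisfy $\mathbb E_\infty[e^{\xi_v^h}\mid\text{earlier epochs}]\le1$. Take weights with $\sum_h\omega_h\le1$. Let $\bar v$ be the first epoch in which some $\Psi^h$ reaches $\log(\gamma/\omega_h)$.

Define $P_0^h=0$ and $P_v^h=(1+P_{v-1}^h)e^{\xi_v^h}$. Then $P_v^h\ge e^{\Psi_v^h}$ for $v\ge1$, and $\sum_h\omega_hP_v^h-v$ is a supermartingale. If $\mathbb E_\infty\bar v<\infty$, optional stopping and Fatou's lemma give

$$\mathbb E_\infty\bar v\ge\mathbb E_\infty\sum_h\omega_hP_{\bar v}^h\ge\gamma .$$

In Stair-AI, $h_v$ and the action are chosen before the scored batch. By Lemma 1(1), the increment $q\widehat G_v(h_v)-\log L$ meets the moment condition for large $L$. Apply the bound with one statistic, and note that $T\ge\bar v$. ∎

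### C.3 Proof of Lemma 3

*The checks are correct.* Without intervention, $\mathbb EY_k^2\ge1+2\zeta$, while $\mathbb EY_{k'}^2=1$ for $k'\ne k$. For $i<k$, we have $\mathbb EY_kY_i=\delta B_{ji}\sigma_i$. This has absolute value at least $2\zeta$ if $i\in\mathrm{An}(j)$, and is zero otherwise.

The pool has at most $w+1$ members and is fixed before the check sample is drawn. By Chebyshev's inequality, all checks in the first $w$ epochs are correct with probability $1-o(1)$. In that case $h_v=\bot$ if no member of the pool has head $k$. Otherwise $h_v=(k,U_v)$, where $U_v$ is the intersection of $\mathrm{An}(j)$ with the union of the pooled sets having head $k$. This set is ancestral, which proves part 1. Since $h_v$ stays in the pool, $U_v$ is nondecreasing in $v$.

*The true scores concentrate.* Without intervention, the covariance matrix of $X_U$ has bounded entries and determinant $\prod_{i\in U}\sigma_i^2\ge c$. The least squares coefficients are therefore uniformly consistent. For $S\subseteq U$, Proposition 1(2) gives

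$$2I(a)=\mathbb E_a(\beta_0+\beta^\top X_U)^2+\rho(U).$$

So the action $a^{(v)}$ of epoch $v$ satisfies $I(a^{(v)})-R(U_v)\ge K(U_v)-o(1)$.

If this action respects $V\in\mathcal U$, then $\|y\|^2/L=1+2I(a^{(v)})+o(1)$ and $\mathrm{RSS}_V/L=1+\rho(V)+o(1)$ in probability. With probability $1-o(1)$, for all such $V$ and all $v\le w$, we thus have

$$\widehat G_v(k,V)=L\big(I(a^{(v)})-R(V)\big)+o(L). \tag{14}$$

This proves part 2.

*False suspects do not win.* Put $O_v(h)=\log N(h)+\sum_{u=1}^v\widehat G_u(h)$, so that $O_v(\bot)=\log M$. Note that $(1-q)\log M\le L/4$ and $q\ge1/2$. Apply Lemma 1 conditionally in each epoch, and then Markov's inequality. For a suspect $h$ whose head is not $k$,

$$\mathbb P\big(O_v(h)\ge O_v(\bot)+L\big)\le C_q^we^{-L/4}\,\frac{N(h)}M .$$

For a suspect $(k,V)$ and $U=V\cap\mathrm{An}(j)$,

$$\mathbb P\big(O_v(k,V)\ge O_v(k,U)+L\big)\le C_q^we^{-L/4}\,\frac{N(k,V)}{N(k,U)} .$$

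By (4), with probability $1-o(1)$ none of these events occurs for any $v\le w$.

*The state advances.* Suppose $v<w$ and $vL\ge\ell(U_v)+C_1L$. Let $V\succ U_v$ attain $\ell(U_v)$. All actions in epochs $1,\dots,v$ respect $U_v$, or are null if $U_v=\bot$. By (14),

$$O_v(k,V)-O_v(h_v)=\big(vL-\ell(U_v)\big)\big(R(U_v)-R(V)\big)+o(L)>L,$$

provided $C_1$ is a large enough integer.

Consider the proposal with window $s=v$. By the preceding paragraph, it has head $k$ if $U_v=\bot$, and otherwise it contains a node of $\mathrm{An}(j)\setminus U_v$. Hence $U_{v+1}\succ U_v$. Such an increase can happen at most $\kappa+1$ times. Allowing one more exception for $v=w$ proves part 3. ∎

### C.4 Proof of Theorem 2

Lemma 2 gives the false alarm bound. Put $n=\lceil D/L\rceil+C_1+C_2$, where $C_2$ is an integer chosen below. By (3), $n\le w$ for small $\theta$.

On the event of Lemma 3, $K(U_v)\ge\mathcal K((v-C_1)L)$ for all but $\kappa+2$ epochs with $C_1<v\le n$. A CUSUM statistic is at least the sum of its last $n$ increments. Therefore

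$$\Psi_n\ge q\int_0^{(n-C_1)L}\mathcal K(s)\,ds-CL\ge q(\log\gamma+cC_2L)-CL .$$

Since $(1-q)\log\gamma\le L$, this exceeds $\log\gamma$ when $C_2$ is large enough.

Thus every run of $n$ post-change epochs contains an alarm with conditional probability $1-o(1)$, whatever the earlier history. The first such run starts within one epoch of $\tau$. Comparison with a geometric number of runs gives

$$\mathcal J_{e,\Delta}\le(1+o(1))(n+1)\big(L+\lceil\sqrt L\rceil\big)\le D+C\theta H. \qquad∎$$

## Appendix D. Proofs of Corollary 1 and Theorem 3

### D.1 Proof of Corollary 1

Use batches of $L$ observations without intervention. For each $h\in\mathcal H$, run a CUSUM statistic with increments $q\widehat G_v(h)-\log L$ and weight $\omega_h=N(h)/(2^\kappa M)$. By (4) and Appendix C.2, this method belongs to $\mathcal C_\gamma$.

Let $V$ attain $\ell(\bot)$. By (14), the score of $(k,V)$ is $L(I_0-R(V))+o(L)$ per batch. Repeat the geometric comparison of Appendix C.4 and let $\theta\to0$ slowly. The delay is at most

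$$\frac{\log(M/N(V))+\log\gamma}{I_0-R(V)}+o(H)\le\ell(\bot)\Big(1+\frac{\log\gamma}{\log(p/2)}\Big)+o(H).$$

The main term on the right has order $H$. By Theorem 1 and (3), any method has delay at least $(1-o(1))D\ge(1-o(1))\ell(\bot)$ at all but $o(M)$ pairs. ∎

### D.2 Proof of Theorem 3

The hypotheses give $c\le I^*\le C$.

For part 1, use the setup of Appendix B.1, which needs neither Assumption 1 nor Assumption 2, with $\bar n=\lceil CH\rceil\ge H/I^*$. The ratio $\Lambda_t^k/Z_t^e$ is a nonnegative $\mathbb P_e$-martingale with initial value at most $p$. The increments of $\log Z^e$ have conditional means at most $I^*$ and bounded conditional variances. With probability $1-o(1)$, therefore,

$$\Lambda_t^k\le p\,e^{tI^*+2\lambda}\qquad\text{for all }t\le\bar n .$$

Let $n_e$ be the largest multiple of $L$ not exceeding $H/I^*-L$. Since $M=p(p-1)/2$, the display gives $\Lambda_{n_e}^k\le M\gamma e^{-\lambda}$. By (13), the events $\{T\le n_e\}$ are rare. Taking $\theta$ small proves part 1.

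For part 2, start each epoch with $\lceil C\log p+\sqrt H\rceil=o(L)$ observations without intervention. Writing $x_j$ and $y_k$ for the sample vectors, select the pair that maximizes $\langle x_j,y_k\rangle^2/\|x_j\|^2$.

Per observation, the population value of this statistic is $\delta^2\mathbb EX_j^2\ge c$ at the true pair, and zero at pairs with another head. At $(k,i)$ with $i\ne j$, it is smaller than at the true pair by

$$\delta^2\,\frac{\mathbb EX_i^2\,\mathbb EX_j^2-(\mathbb EX_iX_j)^2}{\mathbb EX_i^2}\ge\frac{\delta^2\det\operatorname{Cov}(X_i,X_j)}\kappa\ge\frac{\delta^2\sigma_i^2\sigma_j^2}\kappa\ge c .$$

Apply Bernstein's inequality to the $O(p^2)$ sample second moments. For large enough $C$, a post-change epoch selects the true pair with probability $1-o(1)$.

For the selected pair, take $L$ observations under an action with $S\subseteq\mathrm{An}(j)$ that maximizes $\mathbb E_aX_j^2$. From these observations compute $\xi=\langle x_j,y_k\rangle/\|x_j\|$, and add $q\xi^2/2-\log L$ to a CUSUM statistic with threshold $\log\gamma$.

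Without a change, $\xi$ is standard normal, so Appendix C.2 gives the false alarm bound. After the change and a correct selection, $\xi^2/2=LI^*+o(L)$ in probability. The geometric comparison of Appendix C.4 bounds the delay by $\log\gamma/I^*+C\theta H$. Let $\theta\to0$ slowly and use $H\sim\log\gamma$. ∎
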